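\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,dsfont}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathds{E}}
\newcommand{\ind}{\mathds{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\ol}{\overline}
\newcommand{\mc}{\mathcal}

\begin{document}
\title{Minimum Heavy-Traffic Flow Delay in High-Density Wireless Networks with Fading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how to assign arriving flows to $M$ access points (APs), and how to schedule them, so as to minimize the mean flow delay. Flow sizes are known, arrivals have Poisson-like fluctuations, and each flow sees its own i.i.d. fading channel with finitely many rates. Earlier policies for this model maximize throughput or, for fixed $M$, minimize the heavy-traffic workload. Delay is harder, because serving short flows first depletes the population on which opportunistic scheduling relies.

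We determine the minimum to first order as the load $1-\delta$ tends to one, with $M$ varying arbitrarily. The result covers flow sizes with regularly varying tails of index above two and, under a condition on packet rounding, sizes that are bounded or have rapidly varying tails. For these, the minimum mean number of flows is asymptotic to $B+Se^{-\kappa B/S}$. Here $B=\Theta(M\log(1/\delta))$ is a reserve of flows needed for multiuser diversity, $S$ is the backlog of an ideal pooled size-based scheduler, and $\kappa\in[0,1)$ is an explicit functional of the size distribution. For every size distribution with a finite moment of order above one, the minimum lies asymptotically between $\max\{B,S\}$ and $B+S$, provided that the variance is finite or $M\to\infty$. One family of algorithms approaches all of these upper bounds.
\end{abstract}

\section{Introduction}

A stadium or a convention hall is served by many access points (APs), and its users come and go. Each user brings a file, or \emph{flow}, and cares about how long the transfer takes. The network must choose an AP for each flow, and each AP must choose in every slot which flow to serve. Two principles guide these choices, and they conflict. Serving the flow with the shortest remaining processing time (SRPT) minimizes the number of waiting flows on a constant channel \cite{schrage}. On fading channels, however, an AP uses its capacity well only if it has many flows to choose from. What is the smallest mean delay that can be achieved, and how does it depend on the density of APs?

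For a single AP with flow-level dynamics, the stability problem is well understood \cite{ven,liu,ayesta}. Delay is less so. Sadiq and de Veciana \cite{sadiq} studied the conflict between SRPT and opportunistic gain. Aalto et al. solved the problem without arrivals under a time-scale separation \cite{aalto12} and proposed index heuristics \cite{aalto16}. Ayesta et al. \cite{ayesta} proved that certain best-rate policies are optimal on the fluid scale, which does not determine the long-run mean delay. For several APs, Li, Kong and Wang \cite{li} introduced the model that we use, with the stated aim of minimizing delay. They proved that their Join-the-Least-Workload (JLW) Algorithm minimizes the heavy-traffic \emph{workload} for bounded flows and a fixed number of APs, and examined delay by simulation. To our knowledge, the minimum heavy-traffic delay was not known even for one AP.

Without fading, much more is known. The heavy-traffic delay of SRPT was found in \cite{lin}. A fixed number of parallel servers can match one pooled SRPT server if each size class is balanced separately \cite{down,guard}. The pooled benchmark was recently attained in generalized switches with bounded durations, under pooling and independence conditions \cite{seb}. The optimum for dispatching to first-come-first-served queues is also known \cite{card}. These results keep the number of servers fixed, and a job can be served whenever the scheduler chooses. We show that with fading the pooled benchmark is unattainable in dense networks, and we find what replaces it. The contributions and the outline of the paper are as follows.

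$\bullet$ In Section \ref{sec:model}, we state the delay minimization problem, allowing unbounded flow sizes and any joint scaling of the number of APs with a load that tends to one.

$\bullet$ In Section \ref{sec:existing}, we explain why JLW and channel-blind SRPT do not solve it.

$\bullet$ In Section \ref{sec:design}, we present an algorithm and the main result, Theorem \ref{thm:main}. It gives the minimum delay to first order for the light and heavy tails specified there, and within a factor of two for every other size distribution with finite variance. Section \ref{sec:examples} evaluates the formula.

$\bullet$ In Sections \ref{sec:lower} and \ref{sec:upper}, we prove the lower bound over all policies and the matching upper bound.

We borrow the drift method from \cite{hajek,erysri}, the balancing of size classes from \cite{guard}, and the conversion of workloads into job counts from \cite{wine}. Logarithmic safety stocks are familiar from \cite{bell}, and holding short-job work near a threshold from \cite{card}. The new ingredient is that the safety stock consists of flows that are used up at very different rates. This limits how much backlog it can carry, and we show that the limit is achievable.

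A note on notation: $f\sim g$ means $f/g\to1$, and $f\asymp g$ means that $f/g$ is bounded above and away from zero. Constants in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on the accuracy parameter $\eta$ introduced below. Positive constants $c,C$ and the terms $o(\cdot)$ may depend on $\eta$. No constant depends on $M$ or on the load.

\section{System Model}
\label{sec:model}

There are $M$ APs on orthogonal channels, and time is slotted. At the start of a slot, each flow draws a channel rate from the integers $0=c_0<c_1<\dots<c_K=c_{\max}$. Rates are independent over flows and slots, and their law depends only on the AP. At every AP, the rates $0$ and $c_{\max}$ each have probability at least $p>0$. Each AP observes the rates and serves at most one flow, which sends as many packets as its rate allows. Then $A[t]$ new flows arrive, and each is assigned to an AP for good. The numbers $A[t]$ are i.i.d. with mean $\lambda$. Flow sizes are i.i.d. copies of a positive integer $F$, independent of everything else.

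A flow with $r$ residual packets needs at least $\lceil r/c_{\max}\rceil$ slots. We say that it has this many \emph{units}. Its \emph{length} is its initial number of units, $X=\lceil F/c_{\max}\rceil$. Throughout, $\bE[X^{1+s}]<\infty$ for some $s>0$. Put
\[
w=\bE[X],\quad \epsilon=M-\lambda w,\quad \delta=\epsilon/M,\quad \ell=\log(1/\delta).
\]
An AP removes at most one unit per slot, so the load is $1-\delta$.

A \emph{policy} makes the assignment and service decisions from the past, the flow sizes and the current rates. It may randomize and idle. The system starts empty. Let $N[t]$ be the number of flows at the start of slot $t$, and let
\[
\ol N=\limsup_{n\to\infty}\frac1n\sum_{t<n}\bE[N[t]].
\]
The mean delay is $\ol N/\lambda$, by Little's law. We write $N^*$ for the infimum of $\ol N$ over all policies.

We consider any sequence of systems with $\delta\downarrow0$. The law of $F$, the set of rates and $p$ are fixed, while $M$, the channel laws and the law of $A$ may vary. We assume that
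\[
\bE[|A-\lambda|^3]=O(M^{3/2}),
\]
and, if $X$ is constant, that $\Var(A)=\Omega(M)$. Poisson arrivals qualify. For fixed $M$, so do the bounded arrivals of \cite{li}, apart from this exclusion of nearly deterministic input.

A unit can sometimes be removed below the peak rate. The \emph{remainder} of a flow with $r$ packets is $g(r)=r-c_{\max}(\lceil r/c_{\max}\rceil-1)$. Service at rate $c_k$ removes a unit exactly when $c_k\ge g$. In that case the flow leaves or its remainder becomes $g+c_{\max}-c_k$. Otherwise its remainder becomes $g-c_k$. Let $c^\circ$ be the least rate with $\Pr\{g(F)\le c^\circ\}>0$, and call a flow \emph{flexible} if its initial remainder is at most $c^\circ$. Define
\[
\theta_m=-\log\Pr\{\text{a flow at AP $m$ has rate below }c^\circ\}.
\]
Then $-\log(1-p)\le\theta_m\le-\log p$.

Finally, let $\tau(x)=\bE[X\ind\{X>x\}]/w$ be the fraction of the load due to lengths above $x$. The total length of the flows of length at most $x$ that arrive in one slot has mean $M-\epsilon(x)$ and variance $\sigma^2(x)$, where
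\begin{align}
\epsilon(x)&=\epsilon+\lambda w\,\tau(x),\nonumber\\
\sigma^2(x)&=\lambda\bE[X^2\ind\{X\le x\}]\nonumber\\
&\quad+(\Var(A)-\lambda)\,\bE[X\ind\{X\le x\}]^2.\label{eq:var}
\end{align}
Our assumptions give $\sigma^2(x)=\Omega(M)$ for all $x$ beyond a constant. If $\bE[X^2]<\infty$, we write $\sigma^2=\sigma^2(\infty)$ and $\mu=\sigma^2/(2\epsilon)\asymp1/\delta$.

\section{Delay Deficiencies of Existing Policies}
\label{sec:existing}

The JLW Algorithm of \cite{li} sends all arrivals of a slot to the AP with the fewest units. This is harmless for the workload when $M$ is fixed, but it is costly in a dense network.

\begin{proposition}
Under JLW, with any scheduler, the mean delay is at least $(\lambda+1)/2$.
\end{proposition}
\begin{IEEEproof}
An AP completes at most one flow per slot. The delays of a batch of $A$ flows therefore add up to at least $A(A+1)/2$, whose mean is at least $\lambda(\lambda+1)/2$.
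\end{IEEEproof}

For $\delta=1/M$ and finite variance, this delay is $\Omega(M)$, whereas Theorem \ref{thm:main} shows that the optimum is $\Theta(\log M)$.

The size-based policies of \cite{down,guard} fail for another reason. They select a flow without looking at its channel. Each AP then wastes a slot with probability at least $p$, and the system is unstable once $\delta<p$. We thus need a policy that favors short flows while keeping enough flows at every AP.

\section{Delay-Optimal Load-Balancing Design}
\label{sec:design}

In this section, we introduce the quantities that govern the delay, describe the algorithm, and state the bounds.

\subsection{Reserve and Backlog}

Define
\begin{align}
B=\ell\sum_{m=1}^M\frac1{\theta_m},\qquad
S=\int_1^\infty\frac{\sigma^2(x)}{2\epsilon(x)}\,\frac{dx}{x^2}.
\end{align}
Let $x^*$ be the least positive integer with $\tau(x^*)\le\delta$, and put
\begin{align}
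u(x)&=\min\Big\{1,\frac{\log(1/\tau(x))}{\ell}\Big\},\nonumber\\
\kappa&=\frac1{x^*}\int_1^{x^*}(1-u(x))\,dx,\qquad
\Phi=B+Se^{-\kappa B/S}.\label{eq:Phi}
\end{align}
Since $0\le\kappa<1$, we have
\begin{align}
\max\{B,S\}\le B+(S-\kappa B)^+\le\Phi\le B+S.\label{eq:sandwich}
\end{align}

The intuition is as follows. An AP can afford to waste a fraction $\delta$ of its slots, so AP $m$ needs a reserve of about $\ell/\theta_m$ flows. This gives $B$. The term $S$ approximates the number of flows in a pooled SRPT queue of speed $M$. For light tails, that queue holds flows of length about $x^*$, and its workload is nearly exponential with mean $Sx^*$.

One would like these waiting flows to double as the reserve. But the flow at depth $v\ell/\theta_m$ in the reserve is needed in about a fraction $\delta^v$ of the slots, and must be replaced at that rate. It can therefore be only as long as the lengths that carry load $\delta^v$. Summing over depths, the reserve can absorb $\kappa Bx^*$ extra units. Only the workload above this amount creates additional flows, on average $Se^{-\kappa B/S}$ of them.

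We make this exact for two families of flow sizes.

\textbf{(L)} Either $X$ is bounded, or $\Pr\{X>yx\}=o(\Pr\{X>x\})$ as $x\to\infty$ for each $y>1$. In addition, there is $q>0$ such that $\Pr\{\text{flexible}\mid X\ge x\}\ge q$ whenever $\Pr\{X\ge x\}>0$.

\textbf{(H)} $\Pr\{X>x\}$ is regularly varying with index $-\alpha$. Either $\alpha>2$, or $1<\alpha<2$ and $M\to\infty$.

The rounding condition in (L) is automatic for ON-OFF channels, for sizes that are multiples of $c_{\max}$ (as in the simulations of \cite{li}), and whenever $\Pr\{F=f\}$ is nonincreasing in $f\ge1$.

\subsection{The Algorithm}

Fix a small $\eta>0$ with $\theta_m\le1/\eta$ for all $m$. Fix a flexible size $f^\circ$ of positive probability, with length $w^\circ$. Time is divided into frames of $T$ slots. The constants $T$, $x_0\ge w^\circ$ and $b\ge x_0$ are chosen large, in this order, and depend on $\eta$ but not on $M$ or $\delta$.

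\emph{Classes.} Let $x^\dagger=(1+\eta)x^*$ under (L), and $x^\dagger=\delta^{-2/s}$ otherwise. If $X$ is unbounded, put $x_k=x_0(1+\eta)^k$, and let $\bar k$ be the first $k\ge1$ with $x_k\ge x^\dagger$. Class $0$ consists of the lengths up to $x_0$, and class $k\in\{1,\dots,\bar k\}$ of the lengths in $(x_{k-1},x_k]$. Longer flows are \emph{giants}. We require $\tau(x_0)\le\eta^3/(4T)$.

If $X$ is bounded, let $x_0=x_1$ be its largest value and let $\bar k=1$. A flow of that length is put in class $1$ with probability $\eta^3/(4T)$, and all other flows are in class $0$.

In both cases $\bar k=O(\ell/\eta)$, and giants carry a fraction $o(\delta)$ of the load. This follows from Markov's inequality or, under (L), from Lemma \ref{lem:light} in the Appendix. We fix a set $\mc J$ of $J=\lceil\eta^3M\rceil$ APs at which classes $1,\dots,\bar k$ will queue.

\emph{Units.} Every unit has a status. \emph{Ordinary} and \emph{urgent} units are available for service, and their numbers at AP $m$ are $V_m$ and $P_m$. \emph{Guard}, \emph{stock}, \emph{queued} and \emph{giant} units are held back. To \emph{release} a held unit is to make it urgent. The algorithm may also create \emph{dummy} urgent units, which belong to no flow.

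\emph{Guards.} AP $m$ has $L_m=\lceil(1+\eta)\ell/\theta_m\rceil$ numbered positions. A position is either vacant or occupied by a \emph{guard}, which is a flexible flow with one guard unit. Let $D_m$ be the number of vacancies, $D=\sum_mD_m$, and
\begin{align}
\Lambda=\sum_{m}(V_m+P_m-D_m).
\end{align}
The algorithm compares $\Lambda$ with the threshold
\[
H=M(2b+T)+4M\ell/\zeta,\qquad \zeta=\min\{1/\eta,\zeta_0M\},
\]
where $\zeta_0>0$ is a constant fixed in Lemma \ref{lem:ssc}. Thus
\begin{align}
H\le4\eta M\ell+C(M+\ell).\label{eq:H}
\end{align}

\emph{Cells.} These are used only under (L). Let $u_{m,j}=\theta_m(j-1)/\ell$. If $4\eta\le u_{m,j}\le1$, let $y_{m,j}$ be the largest $y$ with
\[
\Pr\{\text{flexible},\,X=y\}\ge\delta^{u_{m,j}-2\eta}.
\]
Lemma \ref{lem:light} shows that it exists and is at most $x^*$. If $y_{m,j}\ge2$, position $j$ of AP $m$ has a \emph{cell} with room for $y_{m,j}-1$ stock units. Cells start empty and unmarked.

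\noindent\line(1,0){243}

\noindent\textbf{Guarded JLW (G-JLW) Algorithm}

\noindent\emph{At the start of each frame:}

\textbf{F1.} If $\Lambda<H$, do the following. Each AP in $\mc J$ releases one queued unit, if it has any, from the oldest flow of its lowest nonempty class. If some AP in $\mc J$ had none, every AP with stock releases one stock unit, from a partly filled cell if it has one. If fewer than $J$ units have been released in total, each AP in $\mc J$ creates one dummy unit.

\textbf{F2.} With probability $\eta\delta$, each AP releases one giant unit, from the latest giant that still has one.

\textbf{F3.} Each AP picks a position uniformly at random. If it has an empty cell, that cell opens a \emph{request} for this frame. If it has a nonempty marked cell, one stock unit of that cell is released, which we call a \emph{flush}.

\noindent\emph{In each slot, AP $m$ follows the first rule that applies:}

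\textbf{S1.} Delete a dummy unit and stay silent, or serve an urgent unit of a flow with rate $c_{\max}$.

\textbf{S2.} If $V_m<b$, idle.

\textbf{S3.} Serve an ordinary unit of a flow with rate $c_{\max}$.

\textbf{S4.} (A \emph{miss}.) Among the guards with rate at least $c^\circ$, if any, serve the guard unit of the one in the lowest position. That position becomes vacant, and its cell, if any, is marked.

\noindent\emph{Arrivals are handled one at a time.} Each draws a uniformly random \emph{home} AP and at most one label: ``guard'' with probability $1/3$ and, under (L), ``cell'' with probability $\delta^\eta$. It follows the first rule that applies:

\textbf{D1.} A flexible flow labeled ``cell'', whose length is the $y_{m,j}$ of an open request at its home AP, closes that request. It becomes the guard at position $j$, and its other units fill the cell, which is unmarked. The guard unit of the previous occupant, if any, is released.

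\textbf{D2.} A class-$0$ flow of size $f^\circ$ labeled ``guard'' takes a vacant position at its home AP, if there is one. Its other units are ordinary.

\textbf{D3.} A class-$0$ flow joins an AP with the least $V_m$. Its units are ordinary.

\textbf{D4.} A flow of class $k\ge1$ joins the AP in $\mc J$ that has received the least total class-$k$ length under this rule. Its units are queued.

\textbf{D5.} A giant joins its home AP, with giant units.

\noindent\line(1,0){243}

A flow is served only at rate $c_{\max}$ before its guard unit is used, so a guard keeps its initial remainder. Hence every transmission removes exactly one unit.

\begin{proposition}
\label{prop:upper}
For each small $\eta$ and all sufficiently small $\delta$, the G-JLW Algorithm satisfies
\begin{align}
\ol N\le(1+O(\eta))(B+S)+C(M+\ell).\label{eq:upper}
\end{align}
Under (L) or (H), it satisfies $\ol N\le(1+O(\eta))\Phi$.
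\end{proposition}
\begin{IEEEproof}
See Section \ref{sec:upper}.
\end{IEEEproof}

No policy can do substantially better.

\begin{proposition}
\label{prop:lower}
We have $N^*\ge(1-o(1))\max\{B,S\}$. Under (L) or (H), $N^*\ge(1-o(1))\Phi$.
\end{proposition}
\begin{IEEEproof}
See Section \ref{sec:lower}.
\end{IEEEproof}

\begin{theorem}
\label{thm:main}
Let $\delta\downarrow0$, with $M$ varying arbitrarily.

(a) Under (L) or (H),
\[
N^*\sim B+Se^{-\kappa B/S}.
\]

(b) For every size distribution in Section \ref{sec:model}, $N^*\asymp B+S$. If $\bE[X^2]<\infty$ or $M\to\infty$, then
\[
(1-o(1))\max\{B,S\}\le N^*\le(1+o(1))(B+S).
\]

(c) If $M$ is fixed and $\bE[X^2]<\infty$, then $N^*\sim S$.
\end{theorem}
\begin{IEEEproof}
We have $B\asymp M\ell$, and $S=\Omega(\ell^2)$ when the variance is finite (Lemma \ref{lem:other}). So the last term of \eqref{eq:upper} is always at most $CB$, and it is $o(B+S)$ if $\bE[X^2]<\infty$ or $M\to\infty$. Parts (a) and (b) follow from Propositions \ref{prop:upper} and \ref{prop:lower}, by letting first $\delta$ and then $\eta$ tend to zero. In (c), $B=o(S)$.
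\end{IEEEproof}

\section{Examples}
\label{sec:examples}

The table gives the asymptotic values of $S$ and $\kappa$. The first four rows assume the rounding condition in (L).

\begin{center}
\begin{tabular}{l|c|c}
Flow length & $S$ & $\kappa$\\\hline
Bounded, maximum $x_{\max}$ & $\mu/x_{\max}$ & $1-1/x_{\max}$\\
Weibull, shape $a$ & $\mu/x^*$ & $a/(a+1)$\\
Geometric & $\mu/x^*$ & $1/2$\\
Lognormal & $\mu/x^*$ & $0$\\
Pareto, $\alpha>2$ & $\dfrac{\mu}{x^*}\dfrac{\pi/(\alpha-1)}{\sin(\pi/(\alpha-1))}$ & $0$
\end{tabular}
\end{center}

For $0<v<1$, $u(vx^*)$ tends to $v^a$ for Weibull tails and to $1$ for lognormal and Pareto tails, which gives $\kappa$. The values of $S$ come from Lemma \ref{lem:light} and, in the last row, from substituting $x=vx^*$. They have the same form as the SRPT asymptotics in \cite{lin}.

With identical APs, the minimum mean delay under (L) or (H) is asymptotic to
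\[
\frac{w\ell}{\theta}+\frac{wS}{M}\exp\Big(-\frac{\kappa M\ell}{\theta S}\Big).
\]
While $M\ell\ll S$, fading costs nothing to first order. Once $M\ell\gg S$, further APs at the same load no longer help, and the delay is $w\ell/\theta$. This floor depends on the size distribution only through $w$ and $c^\circ$. In between, the tail matters. At $B=S$, the optimum is about $2B$ for Pareto lengths with $\alpha>2$, and $(1+e^{-1/2})B$ for geometric lengths.

\section{Lower Bound Analysis}
\label{sec:lower}

In this section, we prove Proposition \ref{prop:lower}. In each system, fix a policy with $\ol N<\infty$. For a process $Y$, let $\av Y$ be the limit of $n^{-1}\sum_{t<n}\bE[Y[t]]$ along a sequence of horizons. We choose that sequence so that $\av N=\ol N$ and, by a diagonal argument, so that the countably many averages used below exist.

Let $N_m(x)$ be the number of flows of length at most $x$ at AP $m$, and $N(x)=\sum_mN_m(x)$. Let $W(x)$ be the total number of remaining units of these flows.

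\subsection{The Reserve}

\begin{lemma}
\label{lem:reserve}
Uniformly in $x\ge0$, $\av{(u(x)B-N(x))^+}=O(M)$.
\end{lemma}
\begin{IEEEproof}
Since $N$ falls by at most $M$ per slot and $\ol N<\infty$, we have $\bE[N[n]]=o(n)$. For any $y$, the workload at time $n$ is at most $yN[n]$ plus the total length of past arrivals longer than $y$. Its mean is therefore also $o(n)$. Hence the mean number of APs that \emph{waste} a slot, by removing no unit, is exactly $\epsilon$.

Let $c^-$ be the rate just below $c^\circ$, and consider the sum of $(c^-+1-g)^+$ over all flows, where $g$ is the current remainder. New flows contribute zero. A wasted slot raises the sum by at most $c_{\max}$. Removing a unit never raises it, and doing so at a rate below $c^\circ$ lowers it by at least one. Such slow removals therefore occur at mean rate at most $c_{\max}\epsilon$.

With conditional probability $e^{-\theta_mN_m(x)}$, all flows of length at most $x$ at AP $m$ have rates below $c^\circ$. The AP must then waste the slot, make a slow removal, or remove a unit of a flow longer than $x$. Thus
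\[
\sum_m\av{e^{-\theta_mN_m(x)}}\le(1+c_{\max})\epsilon+M\tau(x)=O(M\delta^{u(x)}).
\]
Apply $v^+\le e^v$ to $v=u(x)\ell-\theta_mN_m(x)$, divide by $\theta_m$, and sum over $m$.
\end{IEEEproof}

Taking $x=x^*$ gives $\ol N\ge B-O(M)$. To account for the backlog, fix $y\ge1$. A flow of length $X$ with $r\le X$ remaining units satisfies $1\ge r/\max\{X,y\}+(1-X/y)^+$. Summing over flows,
\begin{align}
N\ge\int_y^\infty\frac{W(x)}{x^2}\,dx+\frac1y\int_0^yN(x)\,dx.\label{eq:count}
\end{align}

The process $W(x)$ dominates the queue with the same input and constant service $M$, defined by $\Xi'=(\Xi+\text{input}-M)^+$. In steady state, its unused service $U$ satisfies $\bE[U]=\epsilon(x)$ and $\bE[U^2]\le M\epsilon(x)$. Setting the drift of $\Xi^2$ to zero, as in \cite{erysri}, gives $\av{W(x)}\ge\sigma^2(x)/(2\epsilon(x))-M/2$. With Lemma \ref{lem:reserve} and \eqref{eq:count},
\begin{align}
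\ol N\ge\int_y^\infty\frac{\sigma^2(x)}{2\epsilon(x)}\frac{dx}{x^2}+\frac By\int_0^yu(x)\,dx-O(M).\label{eq:lb}
\end{align}
Taking $y=1$ gives $\ol N\ge S-O(M)$. Since $M=o(B)$, the first claim of Proposition \ref{prop:lower} follows.

Under (H) with $\alpha>2$, take $y=(x^*)^{1-\eta}$. By Lemma \ref{lem:other}, \eqref{eq:lb} is then at least $(1-O(\eta))(B+S)$. Under (H) with $\alpha<2$, the same lemma gives $S=o(B)$. Letting $\eta\downarrow0$ settles (H).

\subsection{The Critical Regime}

Assume (L). If $B/S$ tends to $0$ or $\infty$, then $\Phi\sim\max\{B,S\}\sim B+S$ by \eqref{eq:sandwich}. By passing to subsequences, it suffices to treat the \emph{critical regime} $B\asymp S$. Lemma \ref{lem:light} gives $S\sim\mu/x^*$ and $x^*=\delta^{-o(1)}$, so in this regime
\begin{align}
M\ell x^*\asymp\mu\asymp1/\delta,\qquad M\to\infty,\qquad\epsilon\to0.\label{eq:critical}
\end{align}

\begin{lemma}
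\label{lem:exp}
Assume (L) and $B\asymp S$, and fix $T\ge1$. Let $\nu^\dagger[n]$ be the total length of the flows of length at most $x^\dagger$ that arrive in the $n$th block of $T$ slots. Suppose that an integer process $Z$ satisfies $Z[n+1]\ge Z[n]+\nu^\dagger[n]-MT$, and that $\av{\ind\{Z<z\}}\to0$. Then, uniformly in $0\le z_1\le z_2\le\infty$,
\begin{align*}
&\av{\min\{(Z-z-z_1)^+,\,z_2-z_1\}}\\
&\qquad\ge\mu\big(e^{-z_1/\mu}-e^{-z_2/\mu}\big)-o(\mu).
\end{align*}
\end{lemma}
\begin{IEEEproof}
The increments $\nu^\dagger[n]-MT$ are i.i.d. Their mean is $-(1+o(1))T\epsilon$ and their variance is $(1+o(1))T\sigma^2$. Their third absolute central moment is at most $CM^{3/2}$, by the assumption on $A$ and because $X$ has all moments.

Fix $h>0$ and $i_0$, and let $n_i=\lceil ih\sigma^2/(T\epsilon^2)\rceil$ for $1\le i\le i_0$. These tend to infinity by \eqref{eq:critical}. Let $\Sigma_i$ be the sum of the last $n_i$ increments before time $n$. By Lyapunov's central limit theorem, the $\Sigma_i/\mu$ converge jointly to $2(\mc B(ih)-ih)$, where $\mc B$ is a standard Brownian motion.

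With time-average probability $1-o(1)$, all $Z[n-n_i]$ are at least $z$, and then $Z[n]\ge z+\max_i\Sigma_i$. The variable $\sup_{t\ge0}2(\mc B(t)-t)$ is exponential with mean one. Letting $i_0\to\infty$ and then $h\downarrow0$ gives
\[
\liminf\av{\ind\{Z>z+v\mu\}}\ge e^{-v}\quad\text{for all }v>0.
\]
By dominated convergence, the integral over $v>0$ of the shortfall $(e^{-v}-\av{\ind\{Z>z+v\mu\}})^+$ tends to zero. Integrating over $[z_1/\mu,z_2/\mu]$ proves the claim.
\end{IEEEproof}

We have $\int_0^{x^\dagger}u(x)\,dx=x^\dagger-1-\kappa x^*$. Take $y=x^\dagger$ in \eqref{eq:count} and use $W(x)\ge W(x^\dagger)$ for $x\ge x^\dagger$. By Lemma \ref{lem:reserve},
\[
N\ge B+\frac{W(x^\dagger)-B-\kappa Bx^*}{x^\dagger}-e_1,\qquad N\ge B-e_2,
\]
for nonnegative errors with $\av{e_1+e_2}=O(M)$. Therefore
\[
\ol N\ge B+\av{(W(x^\dagger)-B-\kappa Bx^*)^+}/x^\dagger-O(M).
\]
Since $W(x^\dagger)\ge N(x^\dagger)$, Lemma \ref{lem:reserve} and Markov's inequality show that Lemma \ref{lem:exp} applies to $Z=W(x^\dagger)$ with $T=1$ and $z=(1-\eta)B$. Taking $z_1=\kappa Bx^*+\eta B$ and $z_2=\infty$ gives
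\[
\ol N\ge B+\frac{\mu}{x^\dagger}e^{-(\kappa Bx^*+\eta B)/\mu}-o(B+S).
\]
The function $Se^{-v/S}$ is $1$-Lipschitz in each of $S>0$ and $v\ge0$. So the right side is at least $\Phi-O(\eta)(B+S)$. Letting $\eta\downarrow0$ completes the proof of Proposition \ref{prop:lower}.

\section{Heavy-Traffic Analysis}
\label{sec:upper}

In this section, we prove Proposition \ref{prop:upper}. We first show that the APs stay balanced and rarely lose a slot. We then bound the workload of each class, and finally show that the cells are full whenever a backlog is present.

State variables are observed at the start of a frame, and a prime denotes the value one frame later. We write $\bE_n$ for expectation given the history before frame $n$. Averages $\av\cdot$ are now over frames, along horizons that attain the upper limit for $N$. Thus $\ol N\le\av N+T\lambda$.

\subsection{State-Space Collapse}

A slot \emph{fails} at an AP if S2 applies, or if S4 finds no guard to serve. Every other slot lowers $\Lambda$ by one. Let $\xi$ be the number of failures in a frame, over all APs, plus the number of releases under F2. With $V_{\min}=\min_mV_m$, define
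\begin{align*}
\Psi_m&=(V_m-V_{\min}-b)^++w^\circ D_m+2P_m,\\
Y&=e^{\zeta(H-\Lambda)^+/M}+\frac1M\sum_me^{\Psi_m/\eta}.
\end{align*}

\begin{lemma}
\label{lem:ssc}
The constants $T,b,\zeta_0$ can be chosen so that, for small $\delta$,
\begin{align}
&\bE_n[e^{\Psi_m'/\eta}]\le\tfrac12e^{\Psi_m/\eta}+C,\label{eq:psi}\\
&\bE_n[Y']\le(1-c)Y+C,\qquad Y'\le CY,\label{eq:Y}\\
&\bE_n[\xi]\le\eta\epsilon+C\delta^\eta\epsilon Y,\qquad\xi\le M(T+1).\label{eq:xi}
\end{align}
In particular, $\av{e^{\Psi_m/\eta}}$, $\av Y$ and $\av D/M$ are at most $C$.
\end{lemma}
\begin{IEEEproof}
\emph{Balance.} Within a frame, let $\hat V_m$ be $V_m$ plus the number of service steps completed so far in that frame. Each $\hat V_m$ is nondecreasing. Let $h$ be the value of $\min_m\hat V_m$ at the end of the frame, and follow
\[
\hat\Psi_m=(\hat V_m-h-b)^++w^\circ D_m+2P_m
\]
through the frame. It starts at no more than $\Psi_m$ and ends at $\Psi'_m$. It changes as follows.

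$\bullet$ A release or a dummy unit adds $2$. There are at most six per frame: three in F1 and one each in F2, F3 and D1.

$\bullet$ Rule S1 lowers it by at least one, S3 leaves it unchanged, and a miss adds at most $1+w^\circ$.

$\bullet$ After S2, or after a flow joins AP $m$ under D3, we have $\hat V_m\le h+b$. These steps therefore do not raise it.

$\bullet$ Filling a vacancy lowers it by at least one.

So $\Psi_m'\le\Psi_m+12+(1+w^\circ)T$ always, and $\Psi'_m\le\Psi_m+12$ if AP $m$ has no miss.

Suppose that $\Psi_m\ge13(w^\circ+3)$. Then one of $V_m-V_{\min}-b$, $D_m$ and $P_m$ is at least $13$. Select one that is, and call the frame \emph{good} if, respectively,

(i) at least $13M$ unlabeled class-$0$ flows arrive;

(ii) at least $13$ class-$0$ flows of size $f^\circ$, labeled ``guard'' and with home $m$, arrive;

(iii) S1 applies at least $13$ times at AP $m$.

Any $M$ assignments under D3 raise $\min_m\hat V_m$ by at least one. In case (i), $\hat\Psi_m$ therefore starts at no more than $\Psi_m-13$. In case (ii), at least $13$ vacancies are filled. In all three cases, a good frame without a miss has $\Psi'_m\le\Psi_m-1$.

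The count in (i) has mean $\Omega(TM)$ and variance $O(TM)$. The count in (ii) has mean $\Omega(T)$ and variance $O(T)$. Rule S1 applies with conditional probability at least $p$ whenever $P_m>0$. By Chebyshev's inequality, the frame is good with probability $1-O(1/T)$, uniformly in $M$, $x_0$ and $b$. A miss requires that at least $b/x_0$ flows with ordinary units all lack the peak rate. Hence
\begin{align*}
\bE_n[e^{(\Psi_m'-\Psi_m)/\eta}]\le{}&e^{-1/\eta}+O(1/T)\,e^{12/\eta}\\
&+T(1-p)^{b/x_0}e^{(12+(1+w^\circ)T)/\eta}.
\end{align*}
This is at most $1/2$ if first $T$, and then $b$, is large. For $\Psi_m<13(w^\circ+3)$, $\Psi'_m$ is bounded. This proves \eqref{eq:psi}.

\emph{The level $\Lambda$.} Always $\Lambda'\ge\Lambda-MT$, which together with the above gives $Y'\le CY$. If $\Lambda<H$, then F1 adds at least $J$ urgent units, so
\[
\Lambda'-\Lambda\ge J+\nu^\circ-MT.
\]
Here $\nu^\circ$ is the total length of the class-$0$ arrivals not labeled ``cell''. For small $\delta$, $\bE[\nu^\circ]\ge MT-\eta^3M/2$ and $\Var(\nu^\circ)\le CM$. The variable $v=\zeta(\bE[\nu^\circ]-\nu^\circ)/M$ is centered and at most $T/\eta$, so $e^v\le1+v+v^2e^{T/\eta}$. For a constant $C_1$, it follows that
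\[
\bE_n[e^{-\zeta(\Lambda'-\Lambda)/M}]\le e^{-\zeta\eta^3/2}\big(1+C_1\zeta^2/M\big).
\]
With $\zeta_0=\eta^3/(4C_1)$, this is at most $e^{-\zeta\eta^3/4}\le1-c$. If $\Lambda\ge H$, the first term of $Y'$ is at most $e^{T/\eta}$. This proves \eqref{eq:Y}.

\emph{Failures.} If S2 applies anywhere in the frame, then $V_{\min}<b+T$ at its start, so $\Lambda\le M(2b+T)+\sum_m\Psi_m$. Then $H-\Lambda$ or $\sum_m\Psi_m$ is at least $2M\ell/\zeta$. In either case $Y\ge\delta^{-2}$, using Jensen's inequality and $\zeta\le1/\eta$ in the second. So S2 causes at most $MT\delta^2Y$ failures.

Throughout the frame, AP $m$ has at most $D_m+T$ vacancies. In a given slot, all guards in its first $j$ positions thus have rates below $c^\circ$ with conditional probability at most
\begin{align}
e^{-\theta_m(j-D_m-T)}\le Ce^{-\theta_mj}e^{\Psi_m/\eta}.\label{eq:depth}
\end{align}
Taking $j=L_m$ bounds the expected number of remaining failures by $CM\delta^{1+\eta}Y$. Rule F2 contributes at most $\eta\delta M=\eta\epsilon$. This proves \eqref{eq:xi}.
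\end{IEEEproof}

The next lemma is a form of Kingman's bound that tolerates these failures.

\begin{lemma}
\label{lem:drift}
Let $Z$ be an adapted process with $Z[0]\le0$ and
\[
Z'\le Z+\nu-MT+\xi+U-R.
\]
Suppose that $\nu\ge0$ is independent of the history, with mean $T(M-\tilde\epsilon)$ and finite variance $T\tilde\sigma^2$, where $\tilde\epsilon\ge\epsilon/2$. Suppose also that $0\le R\le M$, $0\le U\le3M$, and $U=0$ whenever $Z>z$, for some $z\ge0$. Put $\hat Z=(Z-z-3M)^+$ and $\hat R=R\,\ind\{\hat Z\ge M(2T+1)\}$. Then
\[
\av{\hat Z}\le(1+O(\eta))\frac{\tilde\sigma^2}{2\tilde\epsilon}+CM,\qquad
\av{\hat Z\hat R}\le C(\tilde\sigma^2+M\tilde\epsilon).
\]
\end{lemma}
\begin{IEEEproof}
Let $d=\nu-MT+\xi\ge-MT$. Since $Z+U-z-3M\le\hat Z$, we have $\hat Z'\le(\hat Z+d-\hat R)^+$. Therefore
\begin{align}
\hat Z'^2&\le(\hat Z+d)^2-\hat R(2\hat Z+2d-\hat R)\nonumber\\
&\le\hat Z^2+2\hat Zd+d^2-\hat Z\hat R.\label{eq:square}
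\end{align}
By \eqref{eq:xi}, $\bE_n[d]\le-(1-2\eta)T\tilde\epsilon+C\delta^\eta\tilde\epsilon Y$ and $\av{\xi^2}\le CM\epsilon$. The latter gives $\av{d^2}\le(1+\eta)T\tilde\sigma^2+CM\tilde\epsilon$.

It remains to control $\hat ZY$. From $\hat Z'\le\hat Z+\nu+M$ and \eqref{eq:Y},
\[
\bE_n[\hat Z'Y']\le(1-c)\hat ZY+C\hat Z+CMY.
\]
Over any finite horizon, the sum of $\bE[\hat ZY]$ is thus at most $C$ times the sum of $\bE[\hat Z+MY]$. Sum the expectation of \eqref{eq:square} over the same horizon, insert this bound, and move the terms in $\hat Z$ to the left. All terms are finite at this stage. Letting the horizon grow gives
\[
2(1-2\eta-C\delta^\eta)T\tilde\epsilon\av{\hat Z}+\av{\hat Z\hat R}\le(1+\eta)T\tilde\sigma^2+CM\tilde\epsilon.
\]
Both claims follow.
\end{IEEEproof}

We also need to know that few cells are marked. The \emph{debt} of a cell is the number of units flushed from it since it was last filled. Let $\Gamma$ be the total debt and $I_1$ the number of marked cells. Only marked cells have debt, so $\Gamma\le x^*I_1$. Without cells, $\Gamma=I_1=0$.

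\begin{lemma}
\label{lem:cells}
Under (L), a cell that is empty at the start of a frame is filled during that frame with conditional probability at least $c\delta^{u_{m,j}-\eta}/\ell$. Moreover, $x^*\av{I_1}=o(M)$.
\end{lemma}
\begin{IEEEproof}
The cell opens a request with probability $1/L_m$. An arrival matches the request with probability $\pi/M$, where $\pi=\delta^\eta\Pr\{\text{flexible},X=y_{m,j}\}$ lies in $[\delta^{u_{m,j}-\eta},\delta^\eta]$. The number of matching arrivals has mean at least $c\pi$ and second factorial moment at most $C\pi^2$. It is therefore positive with probability at least $c\pi$, for a smaller $c$. This proves the first claim.

By \eqref{eq:depth} and Lemma \ref{lem:ssc}, the cell becomes marked at mean rate at most $C\delta^{u_{m,j}}$ per frame. It is then emptied and refilled within a conditional mean time of $C\ell x^*+C\ell\delta^{\eta-u_{m,j}}$ frames. Since $u_{m,j}\ge4\eta$, it is marked for a fraction at most $\delta^{\eta-o(1)}$ of the time. There are $O(M\ell)$ cells, and $\ell x^*=\delta^{-o(1)}$.
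\end{IEEEproof}

\subsection{Upper Bound Analysis}

For $0\le k\le\bar k$, let $Q_k$ be the total number of queued units in classes $1,\dots,k$, with $Q_0=0$. Define
\[
Z_k=\Lambda+Q_k-\Gamma.
\]
Let $\nu_k$ be the total length of the arrivals in a frame that are of class at most $k$ or are labeled ``cell''. Let $R$ be the number of cells that are empty and unmarked at the start of the frame and are filled during it. Let $U_k$ count the dummy units, the stock units and the queued units of classes above $k$ that F1 creates or releases. Then
\begin{align}
Z_k'\le Z_k+\nu_k-MT+\xi+U_k-R.\label{eq:Zk}
\end{align}
Indeed, flushes and releases from classes up to $k$ leave $Z_k$ unchanged. An arrival under D2--D5 adds its length if its class is at most $k$, and nothing otherwise. An arrival of length $y\ge2$ under D1 adds one to $\Lambda$ and cancels a debt of at most $y-1$. If it is counted in $R$, that debt is zero.

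We next check the condition on $U_k$, using the argument of \cite{guard}. Under D4, the cumulative inputs of classes $1,\dots,k$ to two APs in $\mc J$ differ by at most $x_1+\dots+x_k\le2x_k/\eta$. At each of these APs, the queued units of those classes obey the same recursion: subtract $\ind\{\Lambda<H\}$, truncate at zero, and add the input. The solution is a maximum of net inputs over intervals, so any two solutions differ by at most $4x_k/\eta$. Now $U_k>0$ requires $\Lambda<H$ and an AP in $\mc J$ without such units. In that case
\begin{align}
\Lambda+Q_k\le z_k:=H+4Jx_k/\eta.\label{eq:zk}
\end{align}
So Lemma \ref{lem:drift} applies to $Z_k$ with $z=z_k$.

For $k=0$, we have $\tilde\epsilon\ge cM$ and $\tilde\sigma^2\le CM$. By Lemmas \ref{lem:ssc}--\ref{lem:cells},
\begin{align}
\Big\langle\sum_m(V_m+P_m)\Big\rangle=\av{Z_0+\Gamma+D}\le H+CM.\label{eq:active}
\end{align}

For $k\ge1$ and every $x\ge x_k$, we have $\tilde\epsilon\ge(1-\delta^\eta)\epsilon(x)$. By \eqref{eq:var}, also $\tilde\sigma^2\le\sigma^2(x)+O(M\tau(x_0))+o(M)$, where the last term accounts for the label ``cell''. This is at most $(1+\eta)\sigma^2(x)$ if $x_0$ is large. Since $Q_k\le Z_k+D+\Gamma$,
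\begin{align}
\av{Q_k}\le(1+O(\eta))\frac{\sigma^2(x)}{2\epsilon(x)}+z_k+CM,\quad x\ge x_k.\label{eq:Qk}
\end{align}

We now count flows. Each flow has an ordinary or urgent unit, is a guard, owns stock in a marked cell, or has queued or giant units. The first three groups are bounded by \eqref{eq:active}, by $\sum_mL_m\le(1+\eta)B+M$, and by Lemma \ref{lem:cells}.

For the giants, let $n_g$ and $X_g$ be the number and total length of those reaching a given AP in one frame. Both $\bE[X_g]$ and $\bE[n_gX_g]$ are at most $C\tau(x^\dagger)=o(\delta)$. Releases are last-come-first-served. By Wald's identity, these giants are fully released within a conditional mean time of $X_g/(\eta\delta-\bE[X_g])$ frames. So each AP holds $o(1)$ flows with giant units on average.

In each class $k\ge1$, at most one flow per AP in $\mc J$ is partly released. Every other flow with queued units has at least $x_k/(1+\eta)$ of them. Put $\omega_k=\int_{x_k}^{x_{k+1}}x^{-2}dx$, with $x_{\bar k+1}=\infty$. Summation by parts bounds the number of flows with queued units by $J\bar k+(1+\eta)\sum_{k\ge1}\omega_kQ_k$. We have $\sum_k\omega_k\le1$, $\omega_kx_k\le1$ and $J\bar k/\eta=O(\eta M\ell)+C\ell$. With \eqref{eq:H}, this gives
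\begin{align}
\sum_{k\ge1}\omega_kz_k&\le O(\eta)B+C(M+\ell),\label{eq:thresholds}\\
\ol N&\le(1+O(\eta))\Big(B+\sum_{k\ge1}\omega_k\av{Q_k}\Big)\nonumber\\
&\quad+C(M+\ell).\label{eq:Ncount}
\end{align}
Integrating \eqref{eq:Qk} against $x^{-2}dx$ over $[x_k,x_{k+1}]$ and summing over $k$ proves \eqref{eq:upper}.

Under (L) or (H), the last term of \eqref{eq:upper} is $o(B+S)$. Under (H), $\Phi\sim B+S$ by \eqref{eq:sandwich} and Lemma \ref{lem:other}. The same is true under (L) if $B/S$ tends to $0$ or $\infty$. Only the critical regime remains.

\subsection{Storing the Backlog in the Reserve}

Assume (L) and $B\asymp S$, so that \eqref{eq:critical} holds. Drop the subscript $\bar k$ from $Q$, $Z$ and $z$. Then $z=O(\eta)Bx^*$.

By \eqref{eq:Qk}, \eqref{eq:thresholds} and Lemma \ref{lem:light}, the classes with $x_{k+1}\le x^*/(1+\eta)$ contribute $O(\eta)(B+S)$ to \eqref{eq:Ncount}. The other classes have total weight $\sum\omega_k\le(1+\eta)^2/x^*$, and $Q_k\le Q$. Hence
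\begin{align}
\ol N\le B+(1+O(\eta))\av Q/x^*+O(\eta)(B+S).\label{eq:NQ}
\end{align}

Let $G$ be the total stock and $G_{\max}$ the total room in all cells. Consider
\[
\ol Z=\Lambda+Q+G=Z+\Gamma+G.
\]
In each frame, $\ol Z$ changes by exactly the total length of the arrivals other than giants, minus $MT$, plus $\xi$, plus the number of dummy units created. Dummy units are created only when \eqref{eq:zk} holds for $k=\bar k$ and fewer than $J$ APs have stock. In that case
\[
\ol Z\le z+Jx^*\max_mL_m=O(\eta)Bx^*.
\]
Lemma \ref{lem:drift}, with $R=0$, therefore gives
\[
\av{\ol Z^+}\le\mu+O(\eta)(\mu+Bx^*).
\]
On the other hand, $\ol Z\ge-D$ and $\av D=o(Bx^*)$. So Lemma \ref{lem:exp} applies to $\ol Z$ with lower level $-\eta Bx^*$. With $z_1=0$ and $z_2=G_{\max}$, it gives
\[
\av{\min\{\ol Z^+,G_{\max}\}}\ge\mu(1-e^{-G_{\max}/\mu})-\eta Bx^*-o(\mu).
\]
Subtracting,
\begin{align}
\av{(\ol Z-G_{\max})^+}\le\mu e^{-G_{\max}/\mu}+O(\eta)(\mu+Bx^*).\label{eq:excess}
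\end{align}

It remains to show that $Q$ is essentially this excess. Let $I_0$ be the number of empty unmarked cells. An unmarked cell becomes partly filled only under F1, and only if its AP has no partly filled cell. Each AP thus has at most one such cell, and
\[
G_{\max}-G\le x^*(I_0+I_1+M).
\]
With $\hat Z=(Z-z-3M)^+$ and $Z\le\ol Z-G$, we obtain
\begin{align}
\hat Z\le(\ol Z-G_{\max})^++x^*(I_1+M)+\min\{\hat Z,x^*I_0\}.\label{eq:split}
\end{align}
The middle term has average $o(\mu)$, by Lemma \ref{lem:cells} and \eqref{eq:critical}.

For the last term, Lemma \ref{lem:cells} gives $\bE_n[R]\ge c\delta^{1-\eta}I_0/\ell$. The second bound of Lemma \ref{lem:drift}, applied to \eqref{eq:Zk} with $\tilde\epsilon\to0$, then yields
\[
\av{\hat ZI_0\,\ind\{\hat Z\ge M(2T+1)\}}\le CM\ell\,\delta^{\eta-1}.
\]
Using $\min\{v,v'\}\le\sqrt{vv'}$, Jensen's inequality and \eqref{eq:critical},
\[
\av{\min\{\hat Z,x^*I_0\}}\le CM+C\sqrt{x^*M\ell\,\delta^{\eta-1}}=o(\mu).
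\]

Finally, $Q\le\hat Z+z+3M+D+\Gamma$. Lemma \ref{lem:light} gives $G_{\max}\ge(\kappa-5\eta)Bx^*$ and $\mu\sim Sx^*$. Combining these facts with \eqref{eq:excess} and \eqref{eq:split},
\[
\av Q/x^*\le Se^{-\kappa B/S}+O(\eta)(B+S).
\]
Substituting into \eqref{eq:NQ} completes the proof of Proposition \ref{prop:upper}.

\section{Conclusions}

We determined the minimum mean flow delay of a fading network near capacity, for any number of APs and for the light and heavy tails in (L) and (H). It is governed by a diversity reserve, a size-based backlog, and the extent $\kappa$ to which the reserve can carry the backlog. The G-JLW Algorithm approaches this minimum. It uses the size and channel distributions, and its constants were chosen for the proof and not for moderate loads.

Two cases are settled only in part. For size distributions outside (L) and (H), the leading constant is determined only within a factor of two when $B$ and $S$ are comparable. For infinite variance and bounded $M$, we obtain only the order of the delay.

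\appendices
\section{Tail Estimates}

\begin{lemma}
\label{lem:light}
Assume (L), and fix $y>1$. Then:

(i) $x^*=\delta^{-o(1)}$ and $\tau(yx^*)=o(\delta)$.

(ii) $S\sim\mu/x^*$, and the range $x\le x^*/y$ contributes $o(S)$ to the integral defining $S$.

(iii) For small $\delta$, each $y_{m,j}$ exists and is at most $x^*$, and $G_{\max}\ge(\kappa-5\eta)Bx^*$.
\end{lemma}
\begin{IEEEproof}
If $X$ is bounded, then $x^*$ is its largest value for small $\delta$, and the range $x<x^*$ contributes $O(1)$ to $S$. This gives (i) and (ii).

Otherwise $x^*\to\infty$. The identity
\[
w\tau(x)=x\Pr\{X>x\}+\int_x^\infty\Pr\{X>v\}\,dv
\]
shows that $\tau(yx)=o(\tau(x))$, so $\tau$ decays faster than any power. Since $\tau(x^*)\le\delta<\tau(x^*-1)$, we obtain (i), and also $\delta=o(\tau(x'))$ for $x'=x^*/y$.

As $\tau(2x)\le\tau(x)/4$ for large $x$, we have $x^2\tau(x)=\Omega(x'^2\tau(x'))$ for $1\le x\le x'$. This range therefore contributes $O(1/(x'\tau(x')))=o(\mu/x^*)$ to $S$. The ratio $\sigma^2(x)/(2\epsilon(x))$ is at most $(1+o(1))\mu$ for $x\ge x'$, and is asymptotic to $\mu$ for $x\ge yx^*$. Letting $y\downarrow1$ proves (ii).

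For (iii), a length $x$ of probability at least $\delta^{1-2\eta}$ has $\tau(x-1)>\delta$, so $x\le x^*$. For $0<v\le1$, let $x(v)$ be the least positive integer with $\tau(x(v))\le\delta^v$. Then $\bE[X\ind\{X\ge x(v)\}]>w\delta^v$, while lengths above $2x^*$ contribute $o(\delta)$ to this expectation. Hence $\Pr\{X\ge x(v)\}\ge\delta^v/(4x^*)$, and $\Pr\{X>2x^*\}=o(\delta/x^*)$.

By the rounding condition, flexible flows with length in $[x(v),2x^*]$ have probability at least $q\delta^v/(5x^*)$. By (i), the flexible flows of one of these lengths have probability at least $\delta^{v+\eta}$. Thus $y_{m,j}\ge x(u_{m,j}-3\eta)$. The points $u_{m,j}$ are spaced $\theta_m/\ell$ apart and $x(v)$ is nondecreasing, so
\[
G_{\max}\ge B\int_\eta^{1-4\eta}(x(v)-1)\,dv.
\]
The integrand is at most $x^*$, and $\int_0^1(x(v)-1)\,dv=\int_1^{x^*}(1-u(x))\,dx=\kappa x^*$.
\end{IEEEproof}

\begin{lemma}
\label{lem:other}
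(i) If $\bE[X^2]<\infty$, then $S=\Omega(\ell^2)$.

(ii) Under (H) with $\alpha>2$, let $y=(x^*)^{1-\eta}$. The range $x\le y$ contributes $o(S)$ to $S$, and $u(x)\ge1-\eta-o(1)$ for $x\ge\eta y$. Moreover, $\kappa\to0$.

(iii) Under (H) with $\alpha<2$, $S=O(\ell)=o(B)$.
\end{lemma}
\begin{IEEEproof}
(i) Choose a constant $x'$ beyond which $\sigma^2(x)=\Omega(M)$. Since $\int_0^\infty\tau(x)\,dx=\bE[X^2]/w$, the Cauchy--Schwarz inequality gives
\[
\int_{x'}^{1/\delta}\frac{dx}{x^2(\delta+\tau(x))}\ge\frac{(\ell-\log x')^2}{1+\bE[X^2]/w}.
\]

(ii) By Karamata's theorem \cite{bgt}, $\tau(x)=x^{1-\alpha+o(1)}$. So $\delta=(x^*)^{1-\alpha+o(1)}$, which gives the bound on $u$. The range $x\le y$ contributes at most $y^{\alpha-2+o(1)}$ to $S$. The range $x\ge x^*$ contributes $\Omega(1/(\delta x^*))=(x^*)^{\alpha-2+o(1)}$. Finally, $\kappa\le y/x^*+\eta+o(1)$ for every $\eta$.

(iii) Karamata's theorem gives $\bE[X^2\ind\{X\le x\}]=O(x^2\Pr\{X>x\})$. The integrand of $S$ is therefore $O(\Pr\{X>x\}/(\delta+\tau(x)))$. It is $O(1/x)$ on $[1,x^*]$, and its integral over $[x^*,\infty)$ is $O(\tau(x^*)/\delta)=O(1)$. Since $\log x^*=O(\ell)$ and $M\to\infty$, the claim follows.
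\end{IEEEproof}

\end{document}
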